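# Optimal eigenvalues for linear HMM filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network with linear dynamics and a static nonlinear readout can track the belief state of a hidden Markov model (HMM). Existing constructions do so by building the transition matrix into the recurrence. Which eigenvalues should such a *linear RNN* have if it is allowed many of them, together with an arbitrary readout? We answer this question in the continuous-time limit of slowly switching, weakly observed HMMs. We derive a formula for the leading Kullback–Leibler error in terms of the distribution of the eigenvalues. Minimizing it shows that the least error with $k$ eigenvalues is $(\kappa+o(1))k^{-3}$, for an explicit constant $\kappa$. Moreover, every asymptotically optimal sequence of networks has the same limiting eigenvalue distribution after division by $k$, and this distribution lies on the imaginary axis. Optimal networks therefore oscillate, even when the hidden chain has only two states. Real eigenvalues lose a constant factor, while arbitrary convolution kernels gain nothing. The optimal error carries over to discrete HMMs when the readout has bounded gain.

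## 1 Introduction

The belief state of an HMM obeys a nonlinear recursion, yet linear recurrences often approximate it well. Mah, Pughe-Sanford, Harvey and Williams [1] study this phenomenon for the softmax readout. They show that exact filtering from all positive priors requires a permutation or a dense rank-one transition matrix. For other HMMs, they bound the error of a network whose recurrence is the row-normalized transition matrix. The error is injected by the curvature of the transition step in log-coordinates.

That network needs only $n-1$ units for $n$ hidden states. State space layers usually have many more, and are followed by a flexible nonlinearity. The extra units can store parts of the input from which the readout can correct for the curvature. What they store is decided by the eigenvalues of the recurrence, and the transition matrix offers no obvious way to choose them.

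We determine how the error depends on these eigenvalues. We work where transitions are rare and emissions are weak, in the proportion that keeps beliefs nontrivial. Neither of the two mechanisms in [1] makes the error small in this regime. We first compute the error associated with a given eigenvalue distribution. We then find the optimal distribution, and prove that every optimal network must adopt it. Finally, we connect the continuous-time optimum to discrete HMMs.

## 2 Prior Work

**Linear recurrences as filters.** Besides [1], the closest work is that of Zhao et al. [2]. Their linear filter matches the order of the Bayes decoding error for nearly deterministic transitions. Neither paper gives an error that decreases with width for a fixed HMM. Linear systems with nonlinear readouts are universal for fading-memory maps [3], and Heo et al. [4] relate the limitations of shallow recurrences to Lie brackets. These results do not identify optimal weights.

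**Choosing eigenvalues.** Several real and complex spectra are used to initialize state space models [5]. Complex eigenvalues improve the conditioning of input reconstruction [6] and the representation of linear maps [7]. Matching upper and lower bounds are known for some linear targets, including delays [8] and power-law memory [9]. We know of no earlier sharp constant or limiting eigenvalue law for a nonlinear filter.

**Stochastic equations from finitely many measurements.** Optimal errors are well understood when the driving path is sampled at points [10, 11]. Dickinson [12] treats general linear measurements for the Lévy area. Our exponent is the one suggested by schemes of strong order $3/2$ [13]. Our contribution is the exact dependence on the spectrum.

We use several established tools: contraction of filters in the Hilbert metric [14], decay of relative entropy between filters [15], local cosine bases [16], and dimension reduction through the Gaussian Poincaré inequality [17]. The group delay below also governs estimation variance in linear system identification [18].

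## 3 Log-Beliefs, Linear RNNs, and Spectra

Let $X_t$ be a stationary Markov chain on $\{1,\dots,n\}$ that jumps from $j$ to $i$ at rate $Q_{ij}$. The columns of $Q$ sum to zero. We observe
$$dY_t=\mu_{X_t}\,dt+dW_t,$$
where $W$ is an independent Brownian motion in $\mathbb R^d$. The matrix $\mu\in\mathbb R^{n\times d}$ has rows $\mu_i$ and columns $\mu^\alpha$. Section 4.2 obtains this model from HMMs with $d+1$ symbols.

The belief state $p_t$ is the law of $X_t$ given the past observations. It is strictly positive and solves Wonham's equation [19],
$$dp_i=(Qp)_i\,dt+p_i(\mu_i-\bar\mu)\cdot dI,\qquad \bar\mu=\textstyle\sum_jp_j\mu_j,\tag{1}$$
where $dI=dY-\bar\mu\,dt$ is a Brownian increment. The log-belief $z=\log p$, taken modulo the constant vector $\mathbf 1$, satisfies
$$dz=b(z)\,dt+\mu\,dY,\qquad b_i(z)=\textstyle\sum_jQ_{ij}e^{z_j-z_i}-\tfrac12|\mu_i|^2.\tag{2}$$

A linear RNN is the stationary solution of
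$$dh=Fh\,dt+G\,dY,\qquad \hat p=\phi(h),\tag{3}$$
where $F$ is stable and $\phi$ is any measurable map into the simplex.

**Definition 1.** A *spectrum of order $k$* is a multiset $\boldsymbol\lambda=\{\lambda_1,\dots,\lambda_k\}$ in the open left half-plane that is closed under conjugation. A network *uses* $\boldsymbol\lambda$ if $\prod_l(F-\lambda_l)=0$.

Let $V_{\boldsymbol\lambda}$ be the $k$-dimensional space of real solutions of $\prod_l(\partial_s-\lambda_l)v=0$ on $s\ge0$. Write $Y(v)=\int_{-\infty}^0v(-t)\,dY_t$, and define $W(v)$ likewise. If a network uses $\boldsymbol\lambda$, the entries of $e^{sF}G$ lie in $V_{\boldsymbol\lambda}$, so $h_0$ is a function of $Y(V_{\boldsymbol\lambda})$. Conversely, one $k$-unit system per input channel computes all of $Y(V_{\boldsymbol\lambda})$. Thus the order is the state size per channel. For $d=1$ it is the width.

For a finite-dimensional space $V\subset L^1\cap L^2(0,\infty)$, define
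$$\mathcal E(V)=\min_\phi\ \mathbb E\,D_{\rm KL}\big(p_0\,\|\,\phi(Y(V))\big).\tag{4}$$
The minimum is attained by $\mathbb E[p_0\mid Y(V)]$. The least error among networks using $\boldsymbol\lambda$ is $\mathcal E(\boldsymbol\lambda)=\mathcal E(V_{\boldsymbol\lambda})$. We write $\mathcal E_k$ for its infimum over spectra of order $k$.

## 4 The error of a spectrum

Two assumptions are in force throughout.

**Assumption 1.** All transitions are possible: $q=\min_{i\ne j}Q_{ij}>0$.

**Assumption 2.** The rows of $\mu$ are not all equal.

The first gives contraction in the Hilbert metric. Without the second, the belief state is constant.

The HMM enters our results through one function. Let $\Phi_s=\partial z_0/\partial z_{-s}$, so that $\Phi_0=I$ and $\partial_s\Phi_s=\Phi_sb'(z_{-s})$. The *curvature profile* is
$$A(s)=\sum_{\alpha,\beta}\mathbb E\operatorname{Var}_{p_0}\big(a_s^{\alpha\beta}\big),\qquad a_s^{\alpha\beta}=\Phi_s\,b''(z_{-s})[\mu^\alpha,\mu^\beta].\tag{5}$$
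Here $\operatorname{Var}_p(v)$ is the variance of $v_i$ when $i\sim p$. The profile measures how strongly curvature at lag $s$ affects the present belief. It is positive and strictly decreasing, and it decays exponentially (Lemma 3).

The spectrum also enters through one function. Take spectra $\boldsymbol\lambda^{(k)}$ of order $k\to\infty$, and let $\nu_k$ be the empirical distribution of the points $\lambda_l^{(k)}/k$. Along a subsequence, $\nu_k$ converges vaguely to a measure $\nu$ of mass at most one on the closed left half-plane.

Replace each point $-\sigma+i\theta$ by the Cauchy law with center $\theta$ and scale $\sigma$, which is a point mass when $\sigma=0$. This turns $\nu$ into a symmetric measure $\nu^\flat$ on $\mathbb R$. The *group delay* $\tau_\nu$ is $2\pi$ times the density of its absolutely continuous part, so $\int_0^\infty\tau_\nu\le\pi$. If $\nu$ gives no mass to the imaginary axis, then
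$$\tau_\nu(\omega)=\int\frac{2\sigma}{\sigma^2+(\omega-\theta)^2}\,d\nu.\tag{6}$$

Our first result (Theorem 1) is that every sequence with limit $\nu$ satisfies
$$\liminf_{k\to\infty}k^3\,\mathcal E(\boldsymbol\lambda^{(k)})\ \ge\ J(\nu):=\frac1{4\pi}\int_0^\infty\frac{d\omega}{\omega^4}\int_{\tau_\nu(\omega)}^\infty A(s)\,ds.\tag{7}$$
If $\nu$ gives no mass to the imaginary axis, the bound is exact: after appending $o(k)$ suitable real eigenvalues, the limit exists and equals $J(\nu)$.

The formula has a simple reading. At frequency $k\omega$, the network retains the most recent $\tau_\nu(\omega)$ units of time. An older component at that frequency makes the log-belief oscillate with amplitude of order $1/(k\omega)$. Its linear effect averages out, but the curvature of $b$ leaves a residue of order $1/(k\omega)^2$. Equation 7 sums the squares of these residues.

In particular, spectra confined to a bounded set have $J=\infty$. Repeating the eigenvalues of the transition dynamics cannot even reach the order $k^{-3}$.

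### 4.1 The optimal spectrum

Let $Z=\int_0^\infty A(s)^{1/4}\,ds$. Our second result (Theorem 2) is
$$\lim_{k\to\infty}k^3\mathcal E_k=\kappa:=\frac{Z^4}{12\pi^4}.\tag{8}$$
Moreover, whenever $k^3\mathcal E(\boldsymbol\lambda^{(k)})\to\kappa$, the distributions $\nu_k$ converge weakly to one probability measure $\nu^*$. It is carried by the imaginary axis, and its density at $i\omega$ is $\tau^*(\omega)/2\pi$, where
$$\tau^*(\omega)=\begin{cases}A^{-1}\big((Z\omega/\pi)^4\big),&0<|\omega|<\pi A(0)^{1/4}/Z,\\[2pt]0,&\text{otherwise.}\end{cases}\tag{9}$$
Here $A^{-1}$ is the inverse function.

**Optimal networks oscillate.** All but $o(k)$ of their eigenvalues satisfy $|\operatorname{Re}\lambda|=o(|\operatorname{Im}\lambda|)$. This holds even for reversible chains, whose own spectrum is real. The best real spectra have error $(\kappa_{\mathbb R}+o(1))k^{-3}$ with $\kappa<\kappa_{\mathbb R}<\infty$ (Corollary 1).

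**Recurrence costs nothing.** Equation 8 remains true if $V$ ranges over all $k$-dimensional spaces of kernels. Hence arbitrary long convolutions are asymptotically no better than a recurrence.

One consequence concerns the readouts $\phi(Mh+\mathbf b)$ of [1], where $M$ has $n$ rows. They depend on at most $nd$ scalar kernels. In our model their error is therefore bounded away from zero, uniformly over $\phi$ and the width.

### 4.2 Discrete HMMs

Fix a positive distribution $\varrho$ on $m=d+1$ symbols. Choose vectors $\zeta_y\in\mathbb R^d$ with mean zero and identity covariance under $\varrho$. For small $\Delta>0$, consider the transition and emission matrices
$$T=e^{\Delta Q},\qquad E_{yi}=\varrho_y\big(1+\sqrt\Delta\,\zeta_y\cdot\mu_i\big).\tag{10}$$
The two-state and Mess3 families of [1] take this form when switching is slow and emissions are weak. Their injected error becomes $\Delta\|b(z)-b(0)-b'(0)z\|_{\rm osc}+O(\Delta^2)$, so it measures the same curvature as Equation 5.

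With finitely many symbols, the readout must be restricted. Otherwise the single unit $h_t=(h_{t-1}+y_t)/2m$ stores the whole history in its digits. We consider stable networks
$$h_t=Fh_{t-1}+Gu_t,\qquad \hat p_t=\operatorname{softmax}(\psi(h_t)),$$
with one-hot inputs, width $dk$, and a minimal polynomial of degree at most $k$. We require the *gain* $\operatorname{Lip}(\psi)\,(\operatorname{tr}\operatorname{Cov}h_t)^{1/2}$ to be at most $L$. Their least error $\mathcal E_k^{\Delta,L}$ satisfies (Theorem 3)
$$\liminf_{\Delta\to0}\mathcal E_k^{\Delta,L}\ge\mathcal E_k\ \text{ for every }L,\qquad \lim_{L\to\infty}\limsup_{\Delta\to0}\mathcal E_k^{\Delta,L}=\mathcal E_k.\tag{11}$$

## 5 Examples

### 5.1 A weakly observed two-state chain

Let $Q_{12}=\gamma r$ and $Q_{21}=\gamma(1-r)$ with $r\ne1/2$. Let $d=1$ and $\mu=(\varepsilon,0)^\top$. As $\varepsilon\to0$, the belief tends to $(r,1-r)$, and the moment bounds of Lemma 1 are uniform. Equation 5 gives
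$$\varepsilon^{-4}A(s)\to r(1-r)(1-2r)^2\gamma^2e^{-2\gamma s}.$$
By Lemma 3 and dominated convergence,
$$\kappa\sim\frac{4\,r(1-r)(1-2r)^2}{3\pi^4}\,\frac{\varepsilon^4}{\gamma^2},\qquad \frac{\tau^*(\omega)}{2\pi}\to\frac1{\pi\gamma}\log_+\frac{\pi\gamma}{2|\omega|}.$$
The chain has the single nonzero eigenvalue $-\gamma$. The optimal network instead spreads its frequencies over $(-\pi\gamma k/2,\ \pi\gamma k/2)$ with a logarithmic density.

### 5.2 Equally spaced real eigenvalues

The S4D-Real initialization [5] has $\lambda_l=-cl$. Then $\nu$ is uniform on $[-c,0]$ and $\tau_\nu(\omega)=c^{-1}\log(1+c^2/\omega^2)$. For the exponential profile $A(s)\propto e^{-2\gamma s}$, set $x=2\gamma/c$. Equation 7 is a beta integral, finite exactly when $x>3/2$, and
$$\frac{J(\nu)}\kappa=\frac{3\pi^{7/2}}{1024}\,\frac{x^3\,\Gamma(x-3/2)}{\Gamma(x)}.$$
The minimum over the spacing is about $1.88$, attained near $x=2.65$.

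## 6 Discussion

The softmax constructions of [1] imitate the hidden dynamics. A wide network with a free readout does best by recording a time–frequency region of its input, whose boundary is proportional to $A(s)^{1/4}$. Oscillatory modes in such a network are therefore not evidence of periodic structure in the data. They arise for every HMM satisfying our assumptions.

**Limitations.** The results concern what networks can represent, and do not address training or the cost of the readout. In discrete time, the limit $\Delta\to0$ is taken before the gain and the order grow. Convergence to $\nu^*$ is necessary for optimality, but we do not claim it is sufficient. For $d>1$, the constant is sharp in the order $k$. In terms of total width it is determined only within a factor $d^3$. Chains with forbidden transitions are not covered.

## A Log-belief dynamics

On $\mathbb R^n/\mathbf 1$ we use the norm $\|v\|=\max_iv_i-\min_iv_i$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable and $|\cdot|_2$ for the $L^2$ norm of a function of time. Constants $C$ may depend on $Q$ and $\mu$. Further dependence is shown by subscripts.

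**Lemma 1.** *All moments of $e^{\|z_0\|}$ are finite.*

*Proof.* We have $(Qp)_i\ge q-Cp_i$. By Equation 1, the drift of $p_i^{-r}$ is at most
$$-qr\,p_i^{-r-1}+C_rp_i^{-r}\le -p_i^{-r}+C_r'.$$
Localization and Fatou's lemma give $\mathbb E[p_{t,i}^{-r}\mid p_0]\le e^{-t}p_{0,i}^{-r}+C_r'$. By stationarity,
$$\mathbb E[p_{0,i}^{-r}\wedge M]\le\mathbb E[(e^{-t}p_{0,i}^{-r}+C_r')\wedge M].$$
Let $t\to\infty$ and then $M\to\infty$. Finally, $e^{\|z\|}\le\max_ip_i^{-1}$. □

**Lemma 2 (Contraction).** *There is a measurable, causal map $\mathcal Z$ with the following property. Almost surely, for all $u$ with $\sup_t\int_{t-1}^t|u|^2<\infty$, the path $z^u=\mathcal Z(Y+\int u)$ solves Equation 2 driven by $Y+\int u$. Moreover, $z^0=z$ and*
$$\|z_t^u-z_t^{u'}\|\le C\int_{-\infty}^te^{-q(t-r)}|u_r-u_r'|\,dr.\tag{12}$$
*Along each such solution, $\|\Phi_s\|\le e^{-qs}$.*

*Proof.* Let $B$ be any average of matrices $b'(z)$. It has zero row sums and nonnegative off-diagonal entries, and $B_{ij}+B_{ji}\ge q$ for $i\neq j$. If $i$ maximizes $v$ and $j$ minimizes it, then $(Bv)_i-(Bv)_j\le-q\|v\|$. Hence $\dot v=B_tv+f$ implies
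$$\|v_t\|\le e^{-q(t-s)}\|v_s\|+\int_s^te^{-q(t-r)}\|f_r\|\,dr.\tag{13}$$
This applies to the linearized equation and to the difference of two solutions.

Start a solution from $0$ at the integer time $-S$. Comparison with $z$ shows that it does not explode. Since $e^{-qS}\|z_{-S}\|\to0$ almost surely, Equation 13 shows that these solutions converge as $S\to\infty$. Their limit defines $\mathcal Z$, and the remaining claims follow from Equation 13. □

**Lemma 3 (Curvature profile).** *The function $A$ is positive and continuously differentiable, and $A'\le-2qA$.*

*Proof.* Let $v_0=b''(z_0)[\mu^\alpha,\mu^\beta]$ and $\dot v=b'(z_t)v$. By stationarity, the $(\alpha,\beta)$ term of $A(s)$ is $\mathbb E\operatorname{Var}_{p_s}(v_s)$. The entries of $v_t$ are bounded by $\max_i|v_{0,i}|$, which has all moments.

By Equation 1, $\sum_ip_iv_i$ has zero drift, while $\sum_ip_iv_i^2$ has drift $-\sum_{i\ne j}Q_{ij}p_j(v_i-v_j)^2$. Therefore
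$$\frac d{dt}\mathbb E\operatorname{Var}_p(v)=-\mathbb E\sum_{i\ne j}Q_{ij}p_j(v_i-v_j)^2-\mathbb E\Big|\sum_ip_iv_i(\mu_i-\bar\mu)\Big|^2\le-2q\,\mathbb E\operatorname{Var}_p(v).$$

Suppose $A(s)=0$. Since $\Phi_s$ is invertible and fixes $\mathbf 1$, the vector $\sum_\alpha b''(z_{-s})[\mu^\alpha,\mu^\alpha]$ is almost surely a multiple of $\mathbf 1$. Its $i$th entry is $(Kp_{-s})_i/p_{-s,i}$, where $K_{ij}=Q_{ij}|\mu_i-\mu_j|^2$. The two assumptions make $K$ irreducible, so $p_{-s}$ is its Perron vector. By stationarity, $p$ is constant. The noise term in Equation 1 then vanishes, contradicting Assumption 2. □

## B Expansion in local cosines

Fix $\delta\in(0,1]$. For integers $c,j\ge0$, put $s_c=(c+\frac32)\delta$ and $\omega_j=\pi(j+\frac12)/\delta$. The local cosine basis [16] is an orthonormal basis of $L^2(0,\infty)$ of the form
$$e_{cj}(s)=\chi_c(s)\cos\big(\omega_j(s-c\delta)\big).$$
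The windows are smooth and satisfy $|\chi_c^{(r)}|\le C_r\delta^{-r-1/2}$. For $c\ge1$, the window $\chi_c$ is supported in $[s_c-2\delta,s_c]$. The window $\chi_0$ is even and supported in $[-s_0,s_0]$.

The vectors $\xi_{cj}=W(e_{cj})$ are independent standard Gaussians. They are independent of $X$, and together with $X$ they determine $z_0$. Let $\partial_{cj}^\alpha$ denote differentiation in $\xi_{cj}^\alpha$.

**Lemma 4 (Response to one coordinate).** *Let $u$ be a function of $X$ with $\sup_t\int_{t-1}^t|u|^2\le K$ for a constant $K$. Then*
$$\|\partial_{cj}^\alpha z_0^u\|_4\le C_{\delta,K}\,e^{-qs_c}\omega_j^{-2}.\tag{14}$$
*For $u=0$,*
$$\limsup_{j\to\infty}\Big\|\omega_j^2\,\partial_{cj}^\alpha z_0-\sum_\beta a_{s_c}^{\alpha\beta}\xi_{cj}^\beta\Big\|_2\le C\sqrt\delta\,e^{-qs_c}+C\delta^{-1/2}1_{c=0}.\tag{15}$$

*Proof.* By Equation 12, $z^u$ stays within a constant distance of $z$, so Lemma 1 applies to it. We drop the superscript and write $e=e_{cj}$, $\chi=\chi_c$.

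Set $g(s)=\Phi_s\mu^\alpha$ and $v(z)=b'(z)\mu^\alpha$. Variation of constants gives $\partial_{cj}^\alpha z_0=\int_0^\infty ge$, and $g'(s)=\Phi_sv(z_{-s})$. Two integrations by parts yield
$$-\omega_j^2\int ge=\int e\,dg'+1_{c=0}\,\chi(0)g'(0)+\int(2g'\chi'+g\chi'')\cos\big(\omega_j(s-c\delta)\big)\,ds.$$
The boundary term has $L^4$ norm at most $C_K\delta^{-1/2}$. The last integral has $L^4$ norm at most $C_{\delta,K}e^{-qs_c}$. It tends to zero in $L^2$ as $j\to\infty$, by the Riemann–Lebesgue lemma and dominated convergence.

For the first term, let $M(s)=-\int_{-s}^0e(-t)\,dv(z_t)$. The matrix $\Phi_s$ is not adapted, but it is continuously differentiable in $s$. We may therefore integrate by parts pathwise:
$$\int e\,dg'=\Phi_{s_c}M(s_c)+\int_{(s_c-2\delta)_+}^{s_c}\Phi_s'\,\big(e(s)v(z_{-s})-M(s)\big)\,ds.\tag{16}$$
In the filtration generated by $X$ and the past increments of $W$, Itô's formula gives
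$$dv(z_t)=\sum_\beta b''(z_t)[\mu^\alpha,\mu^\beta]\,dW_t^\beta+D_t\,dt,\qquad\|D_t\|\le Ce^{2\|z_t\|}(1+|u_t|).$$
Since $|e|_2=1$, the Burkholder and Cauchy–Schwarz inequalities give $\|M(s)\|_8\le C_K$. Also $\|\Phi_s'\|\le Ce^{-qs}e^{\|z_{-s}\|}$ and $\int|e|\le C\sqrt\delta$. The last integral in Equation 16 thus has $L^4$ norm at most $C_K\sqrt\delta\,e^{-qs_c}$. This proves Equation 14.

When $u=0$, the drift contributes at most $C\sqrt\delta$ to $M(s_c)$ in $L^2$. On the support of $e(-t)$ we have $\|z_t-z_{-s_c}\|_4\le C\sqrt\delta$. Freezing the Itô integrand at time $-s_c$ therefore gives
$$\Big\|M(s_c)+\sum_\beta b''(z_{-s_c})[\mu^\alpha,\mu^\beta]\,\xi_{cj}^\beta\Big\|_2\le C\sqrt\delta.$$
Multiplying by $\Phi_{s_c}$ proves Equation 15. □

We next choose a small set of coordinates that suffices to estimate the coefficients $a_s$. For $\eta\in(0,1]$, let
$$\Omega_0=\delta^{-1/2},\qquad\Omega_c=\eta e^{-qs_c/4}\ \ (c\ge1),\qquad\Lambda_k^0=\{(c,j):\omega_j<k\Omega_c\}.$$
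Counting and comparison with integrals give
$$|\Lambda_k^0|\le C(\eta+\sqrt\delta)k,\qquad\sum_{j:\ \omega_j\ge k\Omega_c}\omega_j^{-r}\le C\delta\,(k\Omega_c)^{1-r}\quad(r=3,4).\tag{17}$$

Let $\Lambda_k\supset\Lambda_k^0$ be any finite sets. Let $\mathcal G_k$ be generated by $X$ and the coordinates $\xi_{cj}$ in $\Lambda_k$. Put
$$\bar z=\mathbb E[z_0\mid\mathcal G_k],\quad\bar p=\operatorname{softmax}(\bar z),\quad\bar a_c=\mathbb E[a_{s_c}\mid\mathcal G_k],\quad\bar A_c=\sum_{\alpha,\beta}\mathbb E\operatorname{Var}_{\bar p}(\bar a_c^{\alpha\beta}).$$
The sets $\Lambda_k^0$ increase to the whole index set. Martingale convergence therefore gives $\bar z\to z_0$ and $\bar a_c\to a_{s_c}$ in $L^4$, and hence $\bar A_c\to A(s_c)$. Define
$$N_k=\frac12\sum_{(c,j)\notin\Lambda_k}\omega_j^{-2}\sum_{\alpha,\beta}\bar a_c^{\alpha\beta}\big(\xi_{cj}^\alpha\xi_{cj}^\beta-1_{\alpha=\beta}\big),\qquad R_k=z_0-\bar z-N_k.$$

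**Proposition 1 (Quadratic expansion).** *Fix $\delta$ and $\eta$, and let $k\to\infty$.*

1. *$\limsup k^3\|R_k\|_2^2\le C\delta\eta^{-3}$.*
2. *The variables $k^{3/2}N_k$ are bounded in $L^4$, and*
$$\mathbb E\operatorname{Var}_{\bar p}(N_k)=\frac12\sum_{(c,j)\notin\Lambda_k}A(s_c)\,\omega_j^{-4}+o(k^{-3}).$$
3. *There is a function $\psi_k$, $C$-Lipschitz in each argument, such that*
$$\big\|\psi_k\big((Y(e_{cj}))_{(c,j)\in\Lambda_k}\big)-\bar z\big\|_2=O(k^{-2}).$$

*Proof.* **Item 1.** Since $\mathbb E[R_k\mid\mathcal G_k]=0$, the Gaussian Poincaré inequality gives
$$\|R_k\|_2^2\le C\sum_{(c,j)\notin\Lambda_k}\sum_\alpha\Big\|\partial_{cj}^\alpha z_0-\omega_j^{-2}\sum_\beta\bar a_c^{\alpha\beta}\xi_{cj}^\beta\Big\|_2^2.$$
Multiply by $k^3$ and consider the terms with a fixed $c$. By Equations 14 and 17, their sum is at most $C_\delta e^{-2qs_c}\Omega_c^{-3}$, which is summable in $c$. By Equation 15, its upper limit is at most $C\delta^2e^{-2qs_c}\Omega_c^{-3}$ for $c\ge1$, and at most $C\Omega_0^{-3}$ for $c=0$. Summing these limits gives $C(\delta\eta^{-3}+\delta^{3/2})$.

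**Item 2.** Given $\mathcal G_k$, the variable $N_k$ is a centered Gaussian quadratic form. Thus $\mathbb E\operatorname{Var}_{\bar p}(N_k)=\frac12\sum\bar A_c\omega_j^{-4}$, and its conditional fourth moment is at most $C(\sum\|\bar a_c\|^2\omega_j^{-4})^2$. Both claims follow from $\|\bar a_c\|_4\le Ce^{-qs_c}$, Equation 17 and dominated convergence.

**Item 3.** Let $m_{cj}=\int e_{cj}(s)\mu_{X_{-s}}\,ds$, so that $Y(e_{cj})=\xi_{cj}+m_{cj}$. The number of jumps in a window has all moments, so integration by parts gives $\|m_{cj}\|_4\le C_\delta/\omega_j$.

For numbers $\theta_{cj}\in[0,1]$, consider
$$u_t=-\sum_{(c,j)\notin\Lambda_k}\theta_{cj}m_{cj}e_{cj}(-t).$$
By Bessel's inequality, these drifts satisfy the hypothesis of Lemma 4 with a common $K$. Raise the $\theta_{cj}$ from $0$ to $1$ one at a time, using Equation 12 to pass to the limit. For the final drift $u$, Equations 14 and 17 give
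$$\|z_0^u-z_0\|_2\le C_\delta\sum_{(c,j)\notin\Lambda_k}e^{-qs_c}\omega_j^{-3}=O(k^{-2}).$$

The path $Y+\int u$ has coordinates $Y(e_{cj})$ on $\Lambda_k$ and $\xi_{cj}$ elsewhere. Let $\psi_k(y)$ be the mean of $\mathcal Z$ at time $0$, over paths with coordinates $y$ on $\Lambda_k$ and independent standard Gaussian coordinates elsewhere. Equation 12 gives the Lipschitz bound. At the observed coordinates, $\psi_k$ equals $\mathbb E[z_0^u\mid\mathcal G_k]$, which is within $O(k^{-2})$ of $\bar z$ in $L^2$. □

We convert log-belief errors into divergences as follows. Given an estimate $\hat z$, put $p^\theta=\operatorname{softmax}(z_0+\theta(\hat z-z_0))$ and define the random seminorm
$$\langle v\rangle^2=\int_0^1(1-\theta)\operatorname{Var}_{p^\theta}(v)\,d\theta.$$
Taylor's formula for log-sum-exp, and comparison of $p^\theta$ with $\bar p$, give
$$D_{\rm KL}(p_0\|\operatorname{softmax}\hat z)=\langle z_0-\hat z\rangle^2,\qquad\langle v\rangle\le\|v\|,\qquad e^{-\epsilon}\le\frac{2\langle v\rangle^2}{\operatorname{Var}_{\bar p}(v)}\le e^\epsilon,\tag{18}$$
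where $\epsilon=\|\hat z-z_0\|+\|\bar z-z_0\|$.

## C What a spectrum retains

For a $k$-dimensional space $V$ with orthogonal projection $P_V$, define $w_{cj}=|P_Ve_{cj}|_2^2$. These numbers lie in $[0,1]$ and sum to $k$. The first lemma locates their mass in frequency. The second shows that all lags below the group delay are retained.

**Lemma 5 (Trace formula).** *Let $V=V_{\boldsymbol\lambda^{(k)}}$, and suppose $\nu_k\to\nu$ vaguely. For fixed $\delta$ and every even $f\in C_0(\mathbb R)$,*
$$\frac1k\sum_{c,j}w_{cj}f(\omega_j/k)\to\int f\,d\nu^\flat.$$

*Proof.* By density, assume $f(\omega)=\int\varphi(t)\cos(\omega t)\,dt$ with $\varphi\in C_c(0,\infty)$.

Take a unit vector $v=\sum v_{cj}e_{cj}$ and extend it evenly. On $(-\delta/2,\infty)$ we have $v=\sum_c\chi_cv_c$, where $v_c(s)=\sum_jv_{cj}\cos(\omega_j(s-c\delta))$. Averaging the two shifts of $v_c$ by $\pm\epsilon$ multiplies its coefficients by $\cos(\omega_j\epsilon)$. For $\epsilon<\delta/2$, shifting the windows causes an $L^2$ error of at most $C_\delta\epsilon$, because they are Lipschitz and have bounded overlap. Pairing the averaged shifts of $v$ with $v$ on $(0,\infty)$ gives
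$$\sum_{c,j}v_{cj}^2\cos(\omega_j\epsilon)=\int_0^\infty v(s)v(s+\epsilon)\,ds+\frac12\int_0^\epsilon v(s)v(\epsilon-s)\,ds+O_\delta(\epsilon).$$

Sum over an orthonormal basis of $V$. The left shift by $\epsilon$ maps $V$ to itself with eigenvalues $e^{\epsilon\lambda_l}$, so the first integrals sum to $\sum_le^{\epsilon\lambda_l}$.

Now put $\epsilon=t/k$ and integrate against $\varphi$. The second integrals give $\frac12\operatorname{tr}(P_VH)$, where $H$ has kernel $k\varphi(k(s+s'))$. The Hilbert–Schmidt norm of $H$ is independent of $k$, so this trace is $O(\sqrt k)$. Hence
$$\frac1k\sum_{c,j}w_{cj}f(\omega_j/k)=\int\Big(\operatorname{Re}\int\varphi(t)e^{t\lambda}\,dt\Big)\,d\nu_k(\lambda)+o(1).$$
The function in parentheses is continuous and vanishes at infinity in the closed left half-plane. At $\lambda=-\sigma+i\theta$, it equals the mean of $f$ under the corresponding Cauchy law. □

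**Lemma 6 (Retention).** *Fix $\delta$, and let $k$ be sufficiently large. Let $\boldsymbol\lambda=\{-\sigma_l+i\theta_l\}$ be a spectrum of any order such that*
$$D(\omega):=\sum_l\frac{2\sigma_l}{(\sigma_l+\sqrt k)^2+(\omega-\theta_l)^2}\ge(1+\delta)s_c\qquad\text{whenever }|\omega-\omega_j|\le\sqrt k.\tag{19}$$
*Then $e_{cj}$ is within $C_\delta k^{-3}$ of $V_{\boldsymbol\lambda}$ in $L^2(0,\infty)$.*

*Proof.* Write $\hat f(x)=\int e^{-xs}f(s)\,ds$. Let $U$ be the unitary operator on $L^2(\mathbb R)$ with multiplier
$$\Theta(x)=\prod_l\frac{x-\lambda_l}{x+\bar\lambda_l}.$$
A function $f\in L^2(0,\infty)$ is orthogonal to $V_{\boldsymbol\lambda}$ exactly when $\hat f$ vanishes at the points $-\bar\lambda_l$, with multiplicity. By the Paley–Wiener theorem, these functions form the space $U^{-1}L^2(0,\infty)$.

Regard $e_{cj}$ as a smooth, compactly supported function on $\mathbb R$. The squared distance in question is $|1_{s>0}Ue_{cj}|_2^2$. For any $\gamma>0$, it is at most
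$$|e^{\gamma s}Ue_{cj}|_2^2=\frac1{2\pi}\int\big|(\Theta\,\hat e_{cj})(-\gamma+i\omega)\big|^2\,d\omega.$$
Take $\gamma=3\log k/(\delta s_c)$, which is at most $\sqrt k$ for large $k$. Then
$$|\Theta(-\gamma+i\omega)|^2=\prod_l\Big(1-\frac{4\gamma\sigma_l}{(\sigma_l+\gamma)^2+(\omega-\theta_l)^2}\Big)\le e^{-2\gamma D(\omega)}.$$
Since $D$ is even, the frequencies within $\sqrt k$ of $\pm\omega_j$ contribute at most
$$2e^{2\gamma s_c}e^{-2\gamma(1+\delta)s_c}=2k^{-6}.$$
At the other frequencies, $|\Theta|\le1$, and $r$ integrations by parts give
$$|\hat e_{cj}(-\gamma+i\omega)|\le C_{r,\delta}\,k^{3/\delta}\,\big||\omega|-\omega_j\big|^{-r}.$$
For $r$ large in terms of $\delta$, their contribution is also $O_\delta(k^{-6})$. □

## D The error formula and the optimal spectrum

Double integrals are over $(s,\omega)\in(0,\infty)^2$.

### D.1 Lower and upper bounds

**Proposition 2.** *Let $V_k$ be spaces of dimension $k$ with $k^3\mathcal E(V_k)\to\mathcal L<\infty$ along a sequence of $k$. Let $\ell\ge0$ be bounded and continuous on $(0,\infty)$. Suppose that, for every $\delta$,*
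$$\limsup_k\frac1k\sum_{c,j}w_{cj}\,\ell(\omega_j/k)\le\bar\ell.$$
*Then*
$$4\pi\mathcal L\ge\iint\min\{A(s)\omega^{-4},\ell(\omega)\}\,ds\,d\omega-\pi\bar\ell.\tag{20}$$

*Proof.* Use Proposition 1 with $\eta=\delta^{1/4}$ and $\Lambda_k=\Lambda_k^0$. Write $|v|_{\bar p}^2=\operatorname{Var}_{\bar p}(v)$. Let $\mathcal H$ be generated by $\mathcal G_k$ and $W(V_k)$. The logarithm $\hat z$ of the optimal readout is $\mathcal H$-measurable.

**Reduction to the quadratic term.** Put $x=\hat z-\bar z$. By Equation 18,
$$(\mathbb E\langle N_k-x\rangle^2)^{1/2}\le\mathcal E(V_k)^{1/2}+\|R_k\|_2.$$
Pinsker's inequality gives $\hat z\to z_0$ in probability. Hence $2\langle v\rangle^2\ge(1-o(1))|v|_{\bar p}^2$ for all $v$, on events $B_k$ whose probability tends to one.

Let $x'$ be the nearest point to $x$ in the ball $\{|v|_{\bar p}\le Mk^{-3/2}\}$. When $N_k$ lies in this ball, $|N_k-x|_{\bar p}\ge|N_k-x'|_{\bar p}$. The $L^4$ bound on $N_k$ then gives
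$$\mathbb E\big[|N_k-x|_{\bar p}^2;B_k\big]\ge\mathbb E|N_k-x'|_{\bar p}^2-k^{-3}\big(o(1)+C_\delta M^{-2}\big).$$
Both $x'$ and $\bar p$ are $\mathcal H$-measurable, and $M$ is arbitrary. Therefore
$$\tfrac12\,\mathbb E\big|N_k-\mathbb E[N_k\mid\mathcal H]\big|_{\bar p}^2\le\big(\mathcal E(V_k)^{1/2}+\|R_k\|_2\big)^2+o(k^{-3}).\tag{21}$$

**The conditional variance.** Let $V^0$ be the span of the basis functions in $\Lambda_k^0$, and let $w'_{cj}$ be the weights of $V_k+V^0$. Then $w'\ge w$, $w'=1$ on $\Lambda_k^0$, and
$$\sum_{c,j}(w'_{cj}-w_{cj})\le|\Lambda_k^0|\le C\delta^{1/4}k.$$
Let $\xi$ collect the coordinates outside $\Lambda_k^0$. Let $P$ be the projection onto $(V_k+V^0)\ominus V^0$, acting on each channel. Given $\mathcal G_k$, conditioning on $\mathcal H$ means conditioning on $P\xi$.

In a basis orthonormal for $|\cdot|_{\bar p}$, each component of $N_k$ has the form $\frac12(\xi^\top K\xi-\operatorname{tr}K)$. Here $K$ is block diagonal, with blocks $K_{cj}$ given by that component of $\omega_j^{-2}\bar a_c$. Conditioning replaces $K$ by $PKP$. The remaining variance is
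$$\tfrac12\|K-PKP\|_{\rm HS}^2\ge\tfrac12\|(I-P)K\|_{\rm HS}^2=\tfrac12\sum_{c,j}(1-w'_{cj})\operatorname{tr}K_{cj}^2.$$
Thus the left side of Equation 21 is at least $\frac14\sum\bar A_c\,\omega_j^{-4}(1-w'_{cj})$.

**Passage to the limit.** Keep only the indices with $(s_c,\omega_j/k)$ in a compact rectangle $\Pi\subset(0,\infty)^2$. There $k^3\omega_j^{-4}\le C_\Pi/k$, so
$$\limsup_k\frac1{4k}\sum_\Pi A(s_c)(\omega_j/k)^{-4}(1-w_{cj})\le(\sqrt{\mathcal L}+C\delta^{1/8})^2+C_\Pi\delta^{1/4}.$$
For $w\in[0,1]$, we have $A\omega^{-4}(1-w)\ge\min\{A\omega^{-4},\ell\}-\ell w$. The points $(s_c,\omega_j/k)$ form a grid with cells of area $\pi/k$. Let $k\to\infty$, then $\delta\to0$, and finally let $\Pi$ exhaust the quadrant. This gives Equation 20. □

For the upper bound, define
$$J_\eta(\tau)=\frac1{4\pi}\iint A(s)\,\omega^{-4}\,1\{s\ge\tau(\omega),\ \omega\ge\eta e^{-qs/4}\}\,ds\,d\omega.$$
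By Lemma 3, $J_\eta(0)<\infty$. Hence $J_\eta$ is continuous under almost everywhere convergence of $\tau$. Also $J_\eta(\tau_\nu)\le J(\nu)$.

**Proposition 3.** *Suppose $\nu_k\to\nu$ vaguely, where $\nu$ gives no mass to the imaginary axis. For each $\eta\in(0,1]$, one can append at most $C\eta k$ negative reals to $\boldsymbol\lambda^{(k)}$ so that the resulting spectra satisfy*
$$\limsup_kk^3\mathcal E\le J_\eta(\tau_\nu)+\eta.$$

*Proof.* **Choice of coordinates.** Multiply $\nu$ by a continuous cutoff with values in $[0,1]$ and compact support in the open half-plane. Let $\tau'$ be the group delay of the result. It is continuous and vanishes at infinity. The function $D$ in Equation 19 satisfies
$$D(k\omega')\ge\tau'(\omega)-o(1)\qquad\text{uniformly over }|\omega'-\omega|\le k^{-1/2}.$$
This follows from vague convergence and equicontinuity for bounded $\omega$, and from the decay of $\tau'$ for large $\omega$. Set
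$$\Lambda_k=\Lambda_k^0\cup\{(c,j):(1+2\delta)s_c\le\tau'(\omega_j/k)\}.$$
This set has $O(k)$ elements. For large $k$, all indices in its second part satisfy Equation 19.

**The appended eigenvalues.** If $\sigma\ge\sqrt k$, then $\lceil5S\sigma\rceil$ copies of $-\sigma$ contribute at least $2S$ to $D$ on $[-\sigma,\sigma]$. Append such a group for $S=s_0$ and $\sigma=k\Omega_0+\sqrt k$. Also append one for each integer $1\le S\le C_\delta\log k$, with
$$\sigma=k\eta e^{-q(S-1)/4}+\sqrt k.$$
Every index in $\Lambda_k^0$ has $s_c=O_\delta(\log k)$, so it now satisfies Equation 19. We have appended $C(\eta+\sqrt\delta)k+o(k)$ eigenvalues. We take $\delta\le\eta^2$.

**The readout.** Let $V$ be the space of the enlarged spectrum. For each basis function $e$ in $\Lambda_k$, estimate $Y(e)$ by $Y(P_Ve)+\mathbb EY(e-P_Ve)$. Since $\mu_{X_t}$ has integrable autocovariance, $\|Y(f)-\mathbb EY(f)\|_2\le C|f|_2$. By Lemma 6, each estimate has error $O(k^{-3})$.

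Insert these estimates into $\psi_k$ from Proposition 1, and call the result $\hat z$. It is a function of $Y(V)$, and $\|\hat z-\bar z\|_2=O(k^{-2})$. By Equation 18,
$$\mathcal E(V)^{1/2}\le(\mathbb E\langle N_k\rangle^2)^{1/2}+\|R_k\|_2+O(k^{-2}).$$
The variable $\epsilon$ in Equation 18 tends to zero in probability, and $k^3\|N_k\|^2$ is uniformly integrable. Thus
$$k^3\,\mathbb E\langle N_k\rangle^2=\frac{k^3}4\sum_{(c,j)\notin\Lambda_k}A(s_c)\,\omega_j^{-4}+o(1).$$
Since $\tau'$ has closed sublevel sets, Riemann summation and Equation 17 bound the upper limit by
$$\frac1{4\pi}\sum_c\delta A(s_c)\int_{\Omega_c}^\infty\omega^{-4}\,1\{\tau'(\omega)\le(1+2\delta)s_c\}\,d\omega.$$
As $\delta\to0$, the reverse Fatou lemma bounds the upper limit of this expression by $J_\eta(\tau')$. The contribution of $R_k$ vanishes by Proposition 1. Finally, $J_\eta(\tau')\to J_\eta(\tau_\nu)$ as the cutoff increases to one. Choose the cutoff, and then $\delta$, so that the total excess is at most $\eta$. □

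### D.2 Main theorems

**Theorem 1 (Error of a spectrum).** *If $\nu_k\to\nu$ vaguely, then $\liminf k^3\mathcal E(\boldsymbol\lambda^{(k)})\ge J(\nu)$. If $\nu$ gives no mass to the imaginary axis, one can append $o(k)$ negative reals so that $k^3\mathcal E\to J(\nu)$.*

*Proof.* **Lower bound.** Pass to a subsequence attaining the lower limit $\mathcal L$, which we may assume finite. By Lemma 5, Equation 20 holds for nonnegative $\ell\in C_c(0,\infty)$, with $\bar\ell=\int\ell(|\omega|)\,d\nu^\flat$. It extends to bounded nonnegative Borel $\ell$ with compact support in $(0,\infty)$. For this, approximate $\ell$ boundedly, almost everywhere for the sum of Lebesgue measure and $\nu^\flat$.

Take $\ell(\omega)=A(\tau_\nu(\omega))\omega^{-4}$ on $[1/M,M]$. Set it to zero elsewhere, and on a Lebesgue-null set carrying the singular part of $\nu^\flat$. Then $\pi\bar\ell=\int_0^\infty\ell\,\tau_\nu$. Since $A$ decreases, for almost every $\omega\in[1/M,M]$,
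$$\int_0^\infty\min\{A(s)\omega^{-4},\ell(\omega)\}\,ds=\ell(\omega)\tau_\nu(\omega)+\omega^{-4}\int_{\tau_\nu(\omega)}^\infty A.$$
Letting $M\to\infty$ gives $\mathcal L\ge J(\nu)$.

**Upper bound.** Apply Proposition 3 with $\eta\to0$ sufficiently slowly as $k\to\infty$. The enlarged spectra have order $k+o(k)$ and the same limit $\nu$, so the lower bound applies to them as well. □

**Theorem 2 (Optimal spectrum).** *We have $k^3\mathcal E_k\to\kappa$. The same limit holds for the infimum of $\mathcal E(V)$ over all $k$-dimensional spaces. If $k^3\mathcal E(\boldsymbol\lambda^{(k)})\to\kappa$, then $\nu_k\to\nu^*$ weakly.*

*Proof.* **The minimizer of $J$.** Let $\ell=(Z/\pi)^4$ and $\Omega(s)=(A(s)/\ell)^{1/4}$. The regions $\{\omega<\Omega(s)\}$ and $\{s<\tau^*(\omega)\}$ coincide, and their area is $\int\Omega=\pi$. Hence $\nu^*$ is a probability measure. Moreover,
$$\iint\min\{A(s)\omega^{-4},\ell\}=\frac43\,\ell\int\Omega=4\pi\kappa+\pi\ell.\tag{22}$$
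For any $\nu$, the bound $\int_0^\infty\tau_\nu\le\pi$ gives
$$4\pi J(\nu)+\pi\ell\ge\iint\big(A(s)\omega^{-4}1_{s>\tau_\nu(\omega)}+\ell\,1_{s\le\tau_\nu(\omega)}\big)\ge4\pi\kappa+\pi\ell.$$
Thus $J(\nu)\ge\kappa$. Since $A$ is strictly decreasing, equality holds exactly when $\tau_\nu=\tau^*$ almost everywhere.

In that case, the absolutely continuous part of $\nu^\flat$ has mass one and compact support, so it is all of $\nu^\flat$. A Cauchy law of positive scale has unbounded support. Therefore $\nu$ is carried by the imaginary axis, and $\nu=\nu^*$.

**Lower bound.** Apply Proposition 2 with the constant function $\ell$ and $\bar\ell=\ell$. By Equation 22, $\liminf k^3\mathcal E(V_k)\ge\kappa$ for arbitrary spaces $V_k$ of dimension $k$.

**Upper bound.** Translate $\nu^*$ to the left by $\epsilon>0$, and choose spectra with this limit. Its group delay is the Poisson integral of $\tau^*$, which converges to $\tau^*$ almost everywhere as $\epsilon\to0$. Proposition 3 and the continuity of $J_\eta$ give
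$$\limsup_kk^3\,\mathcal E_{\lceil(1+C\eta)k\rceil}\le J_\eta(\tau^*)+\eta\le\kappa+\eta.$$
Since $\mathcal E_k$ is nonincreasing, letting $\eta\to0$ gives $\limsup k^3\mathcal E_k\le\kappa$.

**The eigenvalue law.** By Theorem 1, every vague limit point $\nu$ of an optimal sequence has $J(\nu)\le\kappa$. It therefore equals $\nu^*$. Since $\nu^*$ has mass one, the convergence is weak. □

**Corollary 1 (Real spectra).** *The least error over real spectra of order $k$ is $(\kappa_{\mathbb R}+o(1))k^{-3}$, where $\kappa_{\mathbb R}$ is the minimum of $J$ over probability measures on $(-\infty,0)$. This minimum is attained, and $\kappa<\kappa_{\mathbb R}<\infty$.*

*Proof.* By Theorem 1, the upper limit of $k^3$ times the least error is at most $J(\nu)$ for every such $\nu$. For the uniform law on $[-c,0]$ with small $c$, Lemma 3 and the delay computed in Section 5.2 show that $J$ is finite.

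Now take real spectra attaining the lower limit, with a vague limit on $(-\infty,0]$. An atom at zero does not contribute to the group delay. Move it, together with any missing mass, to $-1$. This gives a probability measure $\nu'$ on $(-\infty,0)$ and cannot increase $J$. By Theorem 1, the lower limit is at least $J(\nu')$. Finally, $\nu'\ne\nu^*$, so $J(\nu')>\kappa$. □

## E Discrete HMMs

**Theorem 3.** *For the HMMs in Equation 10 and every fixed $k$, Equation 11 holds.*

*Proof.* Let the symbol at lag $l$ be emitted from $X_{-l\Delta}$, and write $\zeta_l$ for its vector. Given $X$, these vectors are bounded and independent, with means $\sqrt\Delta\,\mu_{X_{-l\Delta}}$ and covariances $I+O(\sqrt\Delta)$. Put
$$Y^\Delta(v)=\sqrt\Delta\sum_lv(l\Delta)\zeta_l.$$
The central limit theorem gives $Y^\Delta(v)\Rightarrow Y(v)$ jointly with $X$, for finitely many continuous, exponentially decaying kernels. The one-hot input is an affine function of $\zeta$. The error of a network equals $\mathbb E[-\log\hat p_{0,X_0}]-H^\Delta$, where $H^\Delta$ is the entropy of $X_0$ given all symbols up to time zero.

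**Step 1: convergence of the Bayes loss.** Let $H$ be the corresponding entropy in continuous time. Each entropy lies between its analogs conditioned on the observations in $(-S,0]$ with and without $X_{-S}$. These bounds are mean entropies of filters started at time $-S$.

We use the following case of [20, Theorem 5.4]. Suppose the drivers of a linear stochastic equation converge in law. Suppose also that each is a martingale plus a finite-variation process, with uniformly bounded quadratic and total variation, respectively. Then the solutions converge in law.

The unnormalized forward recursion is such an equation, with increments $(I+\sqrt\Delta\operatorname{diag}(\mu\zeta_l))T-I$. Its driver converges to $Qt+\operatorname{diag}(\mu Y_t)$. Thus both entropy bounds converge for fixed $S$. In continuous time, both filters are positive after one time unit, so Equation 13 shows that both bounds tend to $H$ as $S\to\infty$. Hence $H^\Delta\to H$.

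**Step 2: upper bound.** Take a nearly optimal continuous-time network. Mix its output with a small multiple of the uniform law, and approximate the resulting bounded logits in $L^1$ by a bounded Lipschitz function $\psi$. This increases the loss arbitrarily little.

The discrete network with recurrence $e^{\Delta F}$ and input $\sqrt\Delta\,G\zeta$ has bounded covariance, and its state converges in law jointly with $X_0$. Its gain is therefore bounded and its loss converges.

**Step 3: limiting kernels.** Take networks of gain at most $L$ whose errors attain the lower limit. Center and rescale their states so that $\mathbb E|h_0|^2\le1$ and $\operatorname{Lip}(\psi)\le L$. Then
$$h_0=\text{const}+Y^\Delta(f^\Delta)$$
for a matrix-valued step function $f^\Delta$. Conditioning on $X$ shows that $f^\Delta$ is bounded in $L^2$. Pass to a weak limit $f$.

Any $k+1$ left shifts of entries of $f^\Delta$, by multiples of $\Delta$, satisfy a linear relation with coefficients of unit norm. Such relations pass to weak limits. Hence the left shifts of the entries of $f$ span a space of dimension at most $k$. A finite-dimensional shift-invariant subspace of $L^2(0,\infty)$ is the solution space of a stable constant-coefficient differential equation. So the entries of $f$ lie in some $V_{\boldsymbol\lambda}$ of order $k$.

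**Step 4: the residual is uninformative.** The residual $\Gamma^\Delta=h_0-Y^\Delta(f)$ is tight. For a fixed vector $\theta$, write
$$\theta\cdot\Gamma^\Delta=\text{const}+\sum_l\alpha_l\cdot\zeta_l.$$
Then $\sum|\alpha_l|^2\le C_\theta$, and the step function with values $\alpha_l/\sqrt\Delta$ tends weakly to zero. Fix a continuous row-vector kernel $v$ supported in $[0,S_0]$, and fix $S>S_0$. Consider
$$\mathbb E\Big[\exp\Big(iY^\Delta(v)+i\sum_{l\Delta\le S}\alpha_l\cdot\zeta_l\Big)\,\Big|\,X\Big],\tag{23}$$
which is a product over lags.

Only $O(\Delta^{-1/4})$ lags have $|\alpha_l|>\Delta^{1/8}$. At these lags, dropping $v$ and replacing the emission law by $\varrho$ changes the product by $O(\Delta^{1/4})$. At every other lag, put $x_l=\alpha_l+\sqrt\Delta\,v(l\Delta)^\top$. The logarithm of the factor is
$$i\sqrt\Delta\,x_l\cdot\mu_{X_{-l\Delta}}-\tfrac12|x_l|^2+O(\Delta^{1/8}|x_l|^2).$$
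By weak convergence, the sums pairing $\alpha_l$ with $v$ or with $\mu_X$ tend to zero. Omitting the exceptional lags changes these sums by $O(\Delta^{3/8})$. Thus Equation 23 equals
$$c_\Delta\,\mathbb E[e^{iY(v)}\mid X]+o(1)$$
almost surely. Here $c_\Delta$ is deterministic, does not depend on $v$, and has modulus at most one.

The lags beyond $S$ contribute a factor of modulus at most one that depends only on $X$ before time $-S$. By exponential mixing, and comparison with the case $v=0$, every function $g$ on the state space satisfies
$$\limsup_{\Delta\to0}\Big|\mathbb E\big[g(X_0)e^{iY^\Delta(v)+i\theta\cdot\Gamma^\Delta}\big]-\mathbb E\big[g(X_0)e^{iY(v)}\big]\,\mathbb Ee^{i\theta\cdot\Gamma^\Delta}\Big|\le C_ge^{-q(S-S_0)}.$$
Let $S\to\infty$, and approximate $f$ by compactly supported kernels. In any joint limit, the residual $\Gamma$ is independent of $(X_0,Y(f))$.

**Step 5: lower bound.** The losses are bounded and every state has positive probability, so $\psi(0)$ is bounded modulo $\mathbf 1$. By the Arzelà–Ascoli theorem, the readouts converge locally uniformly along a subsequence. Fatou's lemma and Step 4 give
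$$\liminf_{\Delta\to0}\mathbb E[-\log\hat p_{0,X_0}]\ge H\big(X_0\mid Y(f)+\Gamma\big)\ge H\big(X_0\mid Y(f)\big)\ge H+\mathcal E_k.$$
Subtracting $H^\Delta$ and using Step 1 completes the proof. □
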